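\documentclass[12pt,journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{array,url,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\SW}{\mathrm{SW}}

\begin{document}
\title{On the hardness of properly learning sums of independent random variables and vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A proper learner approximates an unknown distribution by a member of the same family. Sums of independent integer random variables with $k$ values ($k$-SIIRVs) and Poisson multinomial distributions with $k$ categories ($k$-PMDs) have fast improper learners, but the known proper learners for general $k$ search through a cover of superpolynomial size. We show that this cost is close to unavoidable. For $k$-SIIRVs, proper learning to total variation error $\eps$ in time $\poly(k/\eps)$ is impossible unless $\mathrm{NP}=\mathrm{RP}$. This holds even if the target has two summands and its probabilities are given exactly. Under the randomized exponential time hypothesis, time $\exp(k^{1-o(1)})$ is needed at inverse polynomial error, while covers achieve $\exp(\tilde O(k))$. For $k$-PMDs with fixed $k\ge400a$, the same hypothesis excludes proper learners with $\eps^{-a}$ samples and time $\exp(O(\log^{k-16\sqrt{ak}}(1/\eps)))$, while covers achieve the exponent $k$. Hence no proper learner runs in time $f(k)\poly(1/\eps)$. The same tradeoff holds for fitting equal-weight Gaussian mixtures in fixed dimension, even in sliced Wasserstein distance.
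\end{abstract}

\section{Introduction}
Sums of independent, non-identical random variables are a basic model for aggregated counts. A $k$-SIIRV is a sum of $n$ independent variables with values in $\{0,\dots,k-1\}$. A $k$-PMD is the vector of category counts of $n$ independent draws from $k$ categories. For $k=2$, both reduce to the Poisson binomial distribution (PBD). A learner receives samples from an unknown member of such a family and must return a hypothesis within total variation distance $\eps$. It is \emph{proper} if the hypothesis belongs to the family, so that it explains the data by independent summands.

Improper learning of these families is well understood. Following the work of Daskalakis, Diakonikolas and Servedio on PBDs \cite{DDS}, $k$-SIIRVs were learned in time $\poly(k/\eps)$ \cite{DDOST}, and then in time $\tilde O(k^3/\eps^2)$ \cite{DKSsiirv}. PMDs were studied in \cite{DKT,DDKT,DKSpmd}. Up to a mild dependence on $n$, they can be learned in time $(k\log(k/\eps))^{O(k)}/\eps^2$ \cite{DKSpmd}, which is nearly quadratic in $1/\eps$ for every fixed $k$.

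Much less is known about proper learning. For general $k$, the available method is to build an $\eps$-cover of the family and select a hypothesis by a tournament \cite{DL}. Apart from a polynomial factor in $n$, this takes time $\exp(O(k\log^2(1/\eps)))$ for $k$-SIIRVs with $\eps\le1/k$ \cite{DKSsiirv}, and time $\exp(O(\log^k(1/\eps)))$ for $k$-PMDs with $k$ fixed \cite{DKSpmd}. For PBDs, Diakonikolas, Kane and Stewart \cite{DKSpbd} broke the cover barrier with $\tilde O(1/\eps^2)$ samples and time $(1/\eps)^{O(\log\log(1/\eps))}$. They asked for faster proper learners for SIIRVs and PMDs as well. The cover size lower bounds of \cite{DKSsiirv,DKSpmd} restrict only algorithms that enumerate a cover, and to our knowledge no lower bound for general algorithms has separated proper from improper learning of either family.

We prove such lower bounds, under the standard assumptions recalled in Sec.~\ref{sec:Problem}. In Sec.~\ref{sec:siirv}, we show that properly learning $k$-SIIRVs is NP-hard, and that the exponential dependence of the cover method on $k$ is essentially optimal. The closest earlier result is that of Bausch and Cubitt \cite{BC}, who proved that deciding whether a distribution decomposes into independent summands is NP-hard. As they do, we encode a combinatorial choice in the way the roots of a generating polynomial are divided between two factors. Their reductions start from subset-sum problems, which are easy at inverse polynomial accuracy. A learning lower bound needs hardness at exactly that accuracy, and we obtain it by placing the roots in close pairs along the unit circle.

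A PMD determines its summands up to order, so there is no such choice of factors. In Sec.~\ref{sec:pmd}, we instead encode a formula in the low moments of the summands' parameters. This gives a tradeoff between samples and time, a phenomenon first studied for concept learning in \cite{DGR}. For fixed large $k$, a proper learner needs either $\eps^{-\Omega(k)}$ samples or time $\exp(\log^{\Omega(k)}(1/\eps))$. The construction also applies to equal-weight Gaussian mixtures. The main proofs are in Sec.~\ref{sec:proof}, and auxiliary ones are in the appendices.

We write $\Z_K=\Z/K\Z$, $\ii=\sqrt{-1}$ and $L=\log(1/\eps)$. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. For a multi-index $\alpha$, $x^\alpha=\prod_l x_l^{\alpha_l}$ and $|\alpha|=\sum_l\alpha_l$. In a product set, a \emph{line in direction $j$} is obtained by fixing all coordinates except the $j$-th.

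\section{Problem Formulation}\label{sec:Problem}
A $k$-SIIRV of order $n$ has generating polynomial $\prod_{i=1}^nA_i(z)$, where each $A_i$ has degree at most $k-1$, nonnegative coefficients, and $A_i(1)=1$. A $k$-PMD of order $n$ is described by its first $k-1$ counts, whose generating polynomial is
\begin{equation}\label{eq:pmd}
\prod_{i=1}^n\big(1+\langle p_i,z-\mathbf 1\rangle\big),\qquad p_i\in[0,1]^{k-1},\quad \langle p_i,\mathbf 1\rangle\le1.
\end{equation}
A proper learner is given $n,k,\eps$ and independent samples from a target of order $n$. It lists the rational parameters of $n$ summands. With probability at least $2/3$, the law of their sum must be within total variation distance $\TV\le\eps$ of the target.

We also consider equal-weight Gaussian mixtures $\frac1n\sum_{i=1}^n\mathcal N(y_i,\mathbf I_d)$, for which a proper learner lists $n$ means. Here the error may be measured in the sliced Wasserstein distance
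\begin{equation}\label{eq:sw}
\SW_1(\mu,\mu')=\E_\theta\int_\R|F_\theta(x)-\tilde F_\theta(x)|\,dx,
\end{equation}
where $\theta$ is uniform on the unit sphere and $F_\theta,\tilde F_\theta$ are the distribution functions of the projections of $\mu,\mu'$ onto $\theta$. This distance is at most the classical and the sliced Wasserstein distance of every order $q\ge1$, so a lower bound for \eqref{eq:sw} covers all of them.

The \emph{randomized exponential time hypothesis} (rETH) states that, for some $c>0$, no randomized algorithm decides 3-SAT with $N$ variables in time $2^{cN}$ with error at most $1/3$. By the sparsification lemma \cite{IPZ}, it also excludes time $2^{o(N)}$ when $N$ counts variables and clauses together.

Our reductions start from the following not-all-equal problem, called NAE. An instance has binary variables and clauses. Each clause is a set of two or three variables, and each variable lies in one, two or three clauses. The instance is satisfiable if some assignment is non-constant on every clause. Its size $N$ is the number of variables and clauses. A standard linear-size reduction from 3-SAT is recalled in Appendix~\ref{app:nae}. Thus NAE is NP-hard, and under rETH it has no randomized $2^{o(N)}$-time algorithm.

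\begin{table*}[!t]
\caption{Known algorithms and our lower bounds. The dependence on $n$ is omitted, $\eps\le1/k$ for the SIIRV cover, and $k$ is fixed for PMDs.\label{tab}}
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
Paper/Theorem & Family & Proper & Samples & Time\\
\hline
\cite{DKSpbd} & PBD & yes & $\tilde O(1/\eps^2)$ & $\exp(O(L\log L))$\\
\hline
\cite{DKSsiirv} & $k$-SIIRV & no & $\tilde O(k/\eps^2)$ & $\tilde O(k^3/\eps^2)$\\
\hline
Cover of \cite{DKSsiirv} & $k$-SIIRV & yes & $\tilde O(k/\eps^2)$ & $\exp(O(kL^2))$\\
\hline
Theorem \ref{thm:siirv} & $k$-SIIRV & yes & unlimited & not $\exp(k^{1-\delta}L^{O(1)})$\\
\hline
\cite{DKSpmd} & $k$-PMD & no & $\tilde O(1/\eps^2)$ & $\tilde O(1/\eps^2)$\\
\hline
Cover of \cite{DKSpmd} & $k$-PMD & yes & $\tilde O(1/\eps^2)$ & $\exp(O(L^k))$\\
\hline
Theorem \ref{thm:pmd} & $k$-PMD & yes & $\eps^{-a}$ & not $\exp(O(L^{k-16\sqrt{ak}}))$\\
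\hline
\end{tabular}
\end{table*}

\section{Main Results}
Sec.~\ref{sec:siirv} treats integer sums, where $k$ grows with the instance. Sec.~\ref{sec:pmd} treats vector sums and mixtures, where the dimension is fixed and $\eps$ tends to zero. Table~\ref{tab} places the bounds next to the known algorithms.

\subsection{Results for sums of integer random variables}\label{sec:siirv}
Two summands are enough to make proper learning hard.

\begin{theorem}\label{thm:siirv}
If $\mathrm{NP}\ne\mathrm{RP}$, no proper learner for $k$-SIIRVs runs in time $\poly(k/\eps)$. Under rETH, for every $\delta\in(0,1)$, no proper learner runs in time $\exp(k^{1-\delta}L^{O(1)})$. Both statements hold for targets of order two and $\eps=k^{-\Theta(1)}$. They remain true if the learner is given the target probabilities exactly and may list any number of summands.
\end{theorem}

To see the mechanism, let $C(z)=1+z^{2K}$, let $\eta$ be small, and consider
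\begin{equation}\label{eq:sketch}
\big(C+\eta(S+g)\big)\big(C+\eta(S-g)\big)=(C+\eta S)^2-\eta^2g^2 .
\end{equation}
The right-hand side has two roots near each root $\omega$ of $C$. Their positions reveal $g(\omega)^2$ but not the sign of $g(\omega)$. On the other hand, both factors must have nonnegative coefficients, which forces the nonconstant coefficients of $g$ to be small wherever those of $S$ are. A proper learner must therefore choose signs so that a discrete Fourier transform vanishes on a prescribed set. When $K$ is a product of $r$ primes, we can make this say that an $r$-dimensional table has zero sum along every line. Tables with prescribed line sums are a classical source of hardness \cite{IJ}. We encode an NAE instance of size $N$ in a table with only $O(N^{r/(r-1)})$ cells, which gives the exponent $1-\delta$. The details are in Sec.~\ref{proof:siirv}.

\subsection{Results for PMDs and Gaussian mixtures in fixed dimension}\label{sec:pmd}
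In this subsection, implied constants and degrees of polynomials may depend on $a$ and on the dimension.

\begin{theorem}\label{thm:pmd}
Assume rETH, and fix integers $a\ge2$ and $k\ge400a$. No proper learner for $k$-PMDs uses $\poly(n)\,\eps^{-a}$ samples and runs in time
\begin{equation}\label{eq:time}
\poly(n)\exp\Big(O\big(L^{\,k-16\sqrt{ak}}\big)\Big).
\end{equation}
\end{theorem}

The exponent in \eqref{eq:time} is always at least $k/5$. For fixed $a\ge3$ it is $(1-o(1))k$ as $k$ grows, and so it asymptotically matches the cover method. Since a learner cannot draw more samples than it has time steps, taking $a=\lfloor k/400\rfloor$ gives a bound with no restriction on samples.

\begin{corollary}\label{cor}
Under rETH, for $k\ge800$, no proper learner for $k$-PMDs runs in time $\poly(n)\,\eps^{-\lfloor k/400\rfloor}$. In particular, for no function $f$ and constant $c$ is there a proper learner with time $f(k)(n/\eps)^c$.
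\end{corollary}

Theorem~\ref{thm:pmd} follows from the hardness of finding $n$ points with prescribed moments. The next proposition has a gap between two degrees, and the ratio of these degrees can be made arbitrarily large.

\begin{proposition}\label{prop}
Fix integers $a\ge2$, $r\ge3$, $s=16a$, $t\ge2s$ and $d\ge r(t+2s)+1$. Given an NAE instance of sufficiently large size $N$, let $m$ be the least odd integer with $m^{(t+1)(r-1)}\ge N$. In expected polynomial time, one can construct an integer combination $\mu_0$ of point masses in $[-3,3]^d$, with total mass $n\ge m^2$ and total variation $m^{O(1)}$, such that the following hold.
\begin{itemize}
\item[(a)] If the instance is satisfiable, there are $x_1,\dots,x_n\in[-3,3]^d$ with
\begin{equation}\label{eq:yes}
\sum_{i=1}^n x_i^\alpha=\int x^\alpha d\mu_0\qquad\text{for all }|\alpha|\le6am.
\end{equation}
\item[(b)] If the instance is unsatisfiable, there are no $x_1,\dots,x_n\in\R^d$ with
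\begin{equation}\label{eq:no}
\Big|\sum_{i=1}^n x_i^\alpha-\int x^\alpha d\mu_0\Big|\le m^{-m}\qquad\text{for all }|\alpha|\le3m.
\end{equation}
\end{itemize}
The atoms of $\mu_0$ can be computed to any number $b$ of bits in time $\poly(m,b)$.
\end{proposition}

Sums whose parameters have equal low moments are close in distribution; this is the principle behind the covers of \cite{DP,DKT}. Part (a) therefore lets us simulate many samples without knowing a satisfying assignment, and part (b) turns the learner's output into a certificate of satisfiability. Multisets with equal power sums have been used in hardness reductions before, for Reed--Solomon decoding \cite{GGG}.

The main difficulty is the gap between $3m$ and $6am$. We embed a product of cyclic groups in $\R^d$ so that moments of degree $3m$ confine the points to the group, while the even and odd halves of a line have equal moments up to degree $6am$. The low moments measure only a small constant fraction of the Fourier coefficients of the point counts. But the counts are integers, so these coefficients are algebraic integers, and the classical norm argument propagates vanishing to all their conjugates. This leaves only the freedom to exchange the two halves of a line, and these exchanges encode the variables. The details are in Sec.~\ref{proof:prop}.

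\begin{remark}\label{rem}
Theorem~\ref{thm:pmd} restricts the number of samples because the simulation is approximate. For fixed $k$, it does not exclude a polynomial-time proper learner with $\eps^{-\Theta(k)}$ samples. The constants $400$ and $16$ have not been optimized.
\end{remark}

Proposition~\ref{prop} has a second consequence. Transport losses have been proposed for fitting Gaussian mixtures because they avoid some bad local optima of the likelihood \cite{KRH,Mena}. Maximizing the likelihood is NP-hard for arbitrary data in growing dimension \cite{TD}. The following bound applies to data drawn from the model in fixed dimension, whichever loss the learner minimizes.

\begin{theorem}\label{thm:gmm}
Assume rETH, and fix integers $a\ge2$ and $d\ge400a$. No proper learner for equal-weight Gaussian mixtures in $\R^d$ reaches error $\eps$ in $\SW_1$, or in $\TV$, with $\poly(n)\,\eps^{-a}$ samples and time $\poly(n)\exp(O(L^{d-16\sqrt{ad}}))$.
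\end{theorem}
\noindent Theorem~\ref{thm:gmm} is proved in Appendix~\ref{app:gmm}.

\section{The Proofs}\label{sec:proof}
Both reductions are first written with abstract symbols. The following lemma, proved in Appendix~\ref{app:hash}, then packs them into a small grid without creating new incidences between points and lines.

\begin{lemma}\label{lem:hash}
Fix $r\ge3$ and $b\ge1$. Let $\Sigma_1,\dots,\Sigma_r$ be disjoint sets of symbols, and let $\mathcal W\subseteq\prod_j\Sigma_j$ be a set of at most $bN$ words in which each symbol occurs at most $b$ times. For some $M=O(N^{1/(r-1)})$ with $M^{r-1}>|\mathcal W|$, one can find in expected polynomial time a map $\nu$ from symbols to $\{0,\dots,M-1\}$ with the following property. For each $j$, the images of two words of $\mathcal W$ agree outside coordinate $j$ only if the words themselves do.
\end{lemma}
\noindent In particular, distinct words have distinct images.

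\subsection{Proof for Theorem \ref{thm:siirv}}\label{proof:siirv}
Fix $r\ge3$ and an NAE instance of large size $N$. Consider the bipartite incidence graph of its variables and clauses. Each vertex $v$ receives symbols $(v,j)$, $1\le j\le r$. Each edge $e$ between a variable $v$ and a clause $v'$ gives the cube $\prod_j\{(v,j),(v',j)\}$. Let $\mathcal W$ be the union of these cubes. A word is \emph{pure} if all its symbols belong to one vertex, and \emph{mixed} otherwise. A mixed word lies in exactly one cube.

Apply Lemma~\ref{lem:hash}. Choose distinct odd primes $K_1,\dots,K_r\ge M$ of size $O(M)$, and let $K=\prod_jK_j=O(N^{r/(r-1)})$. We identify each word with its image in $\prod_j\Z_{K_j}\cong\Z_K$. Define $\lambda:\Z_K\to\{0,1,2,3\}$ as follows. It equals $1$ at mixed words and at pure words of three-element clauses. It equals the degree of $v$ at the pure word of a variable $v$. It is zero elsewhere. A \emph{signing} is a function $f:\Z_K\to\Z$ with $|f|=\lambda$.

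\begin{lemma}\label{lem:sign}
The instance is satisfiable if and only if some signing has zero sum on every line.
\end{lemma}
\begin{proof}
Let $f_e$ be the function on the cube of $e$ that equals $(-1)^l$ at words with $l$ clause symbols, extended by zero. All its line sums vanish. Given a satisfying assignment with values $\pm1$, let $x_e$ be the value of the variable of $e$. Then $\sum_ex_ef_e$ is a signing with zero line sums.

Conversely, let $f$ be such a signing. By Lemma~\ref{lem:hash}, the line through two adjacent mixed words of a cube contains no other word, so $f$ has opposite values at them. Since $r\ge3$, the mixed words of a cube are connected under adjacency. Hence $f=x_ef_e$ on the mixed words of $e$, for some $x_e=\pm1$. A line through the pure word of a vertex $v$ contains exactly one further word for each edge at $v$. Thus $|\sum_{e\ni v}x_e|$ equals the value of $\lambda$ at that pure word. This says that the $x_e$ agree at each variable and are not all equal at any clause.
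\end{proof}

We now pass to polynomials. Let $C(z)=1+z^{2K}$ and $\zeta=e^{2\pi\ii/K}$. Since $K$ is odd, the roots of $C$ are the $K$ numbers $\omega_u=\ii\zeta^u$ and their $K$ conjugates. For $f:\Z_K\to\R$, let $g_f=\sum_{l<2K}g_lz^l$ be the unique real polynomial of degree less than $2K$ with $g_f(\omega_u)=f(u)$ for all $u$. Then
\begin{equation}\label{eq:dft}
f(u)=\sum_{l=0}^{K-1}c_l\zeta^{ul},\qquad c_l=\ii^l(g_l+\ii^Kg_{l+K}),\qquad |c_l|^2=g_l^2+g_{l+K}^2 .
\end{equation}
The lines in direction $j$ are the cosets of $(K/K_j)\Z_K$. The sum of $f$ on the one through $u$ is
\begin{equation}\label{eq:linesum}
K_j\sum_{l:\,K_j\mid l}c_l\zeta^{ul}.
\end{equation}
For a signing, $|c_l|\le3$. If all its line sums vanish, then $g_l=0$ whenever $\gcd(l,K)>1$.

Let $S=\sum_{l<2K}S_lz^l$, where $S_l=4$ if $\gcd(l,K)=1$ and $S_l=K^{-3}$ otherwise. Put $\eta=K^{-c}$ for a large absolute integer $c$, and define
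\begin{equation}\label{eq:F}
F_0=(C+\eta S)^2-\eta^2g_{\lambda^2}.
\end{equation}
This polynomial is monic of degree $4K$. Let $F$ be a monic rational polynomial of the same degree whose coefficients are within $\eta^3$ of those of $F_0$. It can be computed in polynomial time. Below, $O^*(\cdot)$ hides a factor $O(K^{c_0})$ with $c_0$ independent of $c$, and for polynomials it refers to $\|\cdot\|_1$.

Call a factorization into two monic real polynomials \emph{balanced} if each factor has exactly one root within distance $K^{-2}$ of each root of $C$.

\begin{lemma}\label{lem:roots}
Let $\tilde F=F_0+O^*(\eta^3)$ be real and monic of degree $4K$. Every balanced factorization $\tilde F=AB$ satisfies
\begin{equation}\label{eq:AB}
A=C+\eta(S+g_f)+O^*(\eta^{3/2}),\qquad B=C+\eta(S-g_f)+O^*(\eta^{3/2})
\end{equation}
for some signing $f$. Conversely, for every signing $f$, some balanced factorization satisfies \eqref{eq:AB}.
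\end{lemma}
\begin{proof}
Substitute $z=\omega_u+\eta y/C'(\omega_u)$, noting that $|C'(\omega_u)|=2K$ and $|S(\omega_u)|\le8K$. Uniformly for $|y|\le20K$, Taylor expansion gives
\[
\eta^{-2}\tilde F(z)=(y+S(\omega_u))^2-\lambda(u)^2+O^*(\eta).
\]
Apply Rouch\'e's theorem on circles of radius $K^{c_1}\sqrt\eta$ around the zeros of the quadratic, with $c_1$ large and independent of $c$. The zeros either coincide or are at least $2$ apart. We obtain two roots of $\tilde F$, counted with multiplicity, at
\begin{equation}\label{eq:roots}
\omega_u-\eta\,\frac{S(\omega_u)\pm\lambda(u)}{C'(\omega_u)}+O^*(\eta^{3/2}).
\end{equation}
Together with their conjugates, these are all $4K$ roots. So a balanced factorization amounts to giving $A$ one of the two roots \eqref{eq:roots} for each $u$, together with its conjugate. The chosen signs define a signing $f$, and every signing can be chosen.

The roots of $A$ are then $\omega-\delta_\omega$, where $\omega$ runs over the roots of $C$ and $\delta_\omega=\eta(S+g_f)(\omega)/C'(\omega)+O^*(\eta^{3/2})$. On the circle $|z|=1+1/K$, we have $|C|=O(1)$ and $|z-\omega|\ge1/K$. Hence, on this circle,
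\[
A(z)=C(z)\prod_\omega\Big(1+\frac{\delta_\omega}{z-\omega}\Big)
=C(z)+\eta\sum_\omega\frac{(S+g_f)(\omega)\,C(z)}{C'(\omega)(z-\omega)}+O^*(\eta^{3/2}).
\]
By Lagrange interpolation, the last sum is $S+g_f$. Cauchy's estimate turns the error bound into a bound on coefficients. The same argument applies to $B$.
\end{proof}

Set $k=2K+1$ and $\eps=\eta^3$. Suppose first that the instance is satisfiable, and take $f$ from Lemma~\ref{lem:sign}. All $2K$ coefficients of $S\pm g_f$ are at least $K^{-3}$. By Lemma~\ref{lem:roots} with $\tilde F=F$, the polynomial $F$ is a product of two polynomials of degree $2K$ with nonnegative coefficients. Thus $F/F(1)$ is exactly a $k$-SIIRV of order two. The converse holds in the following robust form.

\begin{lemma}\label{lem:sound}
If a $k$-SIIRV of any order has a generating polynomial $H$ with $\|H-F/F(1)\|_1\le2\eps$, then the instance is satisfiable.
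\end{lemma}
\begin{proof}
Since $F=C^2+O^*(\eta)$, we have $H(0)=1/4+O^*(\eta)$. Normalize the factors of $H$ to have constant term one, and write them as $A_i=1+D_i+\beta_iz^{2K}$, where $D_i$ contains the terms of degrees $1,\dots,2K-1$. Then
\begin{equation}\label{eq:prod}
\prod_iA_i=F/F(0)+O(\eps)=C^2+O^*(\eta).
\end{equation}
All coefficients are nonnegative, so \eqref{eq:prod} gives $\sum_i\|D_i\|_1=O^*(\eta)$. Removing all the $D_i$ changes the product by at most $\sum_i\|D_i\|_1\prod_jA_j(1)=O^*(\eta)$. Hence the first three elementary symmetric functions of the $\beta_i$ are $2,1,0$, up to $O^*(\eta)$. By Newton's identities, the first three power sums are all $2+O^*(\eta)$, and therefore
\[
\sum_i\beta_i(\beta_i-1)^2=O^*(\eta).
\]
So the $\beta_i\le1/2$ have total $O^*(\eta)$, and each other $\beta_i$ is $1+O^*(\sqrt\eta)$. There are exactly two of the latter, say $\beta_1$ and $\beta_2$.

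Let $R=\prod_{i\ge3}A_i$. The coefficients of degree above $4K$ in $\prod_iA_i$ sum to at least $\beta_1\beta_2\|R-1\|_1$, and by \eqref{eq:prod} they sum to $O(\eps)$. Thus $R=1+O(\eps)$. The monic polynomials $A=A_1/\beta_1$ and $B=A_2/\beta_2$ therefore satisfy $AB=F+O(\eps)$. Both equal $C+O^*(\sqrt\eta)$, so the factorization is balanced by Rouch\'e's theorem. Lemma~\ref{lem:roots} gives a signing $f$ satisfying \eqref{eq:AB}.

Since $A$ and $B$ have nonnegative coefficients, $|g_l|\le2K^{-3}$ whenever $0<l<2K$ and $\gcd(l,K)>1$. By \eqref{eq:dft} and \eqref{eq:linesum}, every line sum in direction $j$ is within $3K^{-2}$ of $K_jc_0$. These sums are integers, so they are all equal. There are at least $M^{r-1}>|\mathcal W|$ lines in direction $j$, so one of them contains no word, and the common value is zero. Lemma~\ref{lem:sign} applies.
\end{proof}

We can now decide NAE with a proper learner. Reject if $F$ has a negative coefficient. Otherwise run the learner on $F/F(1)$ for its allotted time, and accept if it returns a $k$-SIIRV within distance $\eps$. This test takes time polynomial in $K$ and the length of the output. Unsatisfiable instances are never accepted, by Lemma~\ref{lem:sound}. Satisfiable instances are accepted with probability at least $1/2$, even after the sampling and the search in Lemma~\ref{lem:hash} are cut off at a large multiple of their expected times.

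A learner with time $\poly(k/\eps)$ thus gives $\mathrm{NP}=\mathrm{RP}$. For the second claim, take $r>1/\delta$. Then $k^{1-\delta}L^{O(1)}=N^{(1-\delta)r/(r-1)}\log^{O(1)}N=o(N)$, which contradicts rETH. \qed

\subsection{Proof for Proposition \ref{prop}}\label{proof:prop}
We first build a covering problem on a finite group, and then embed the group in $\R^d$. Extra coordinates can be set to zero in (a) and ignored in (b), so we assume $d=r(t+2s)+1$. Implied constants may depend on $r,s,t$.

\emph{The group.} Let $\ell=\lfloor m^{1-1/t}\rfloor$ and $Q=\ell^t=\Theta(m^{t-1})$. Define the place values
\begin{equation}\label{eq:q}
q_i=\ell^{\,i-1}\quad(1\le i\le t),\qquad q_{t+i}=Qm^{i-1}\quad(1\le i\le s).
\end{equation}
We call the first $t$ places \emph{low} and the others \emph{high}. For all large $x$, the interval $[x-x^{0.525},x]$ contains a prime \cite{BHP}. Since $t-1>0.525(t+s-1)$, we can find distinct odd primes $P_1,\dots,P_r$ with
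\begin{equation}\label{eq:P}
0\le 2P_j-Q(m^s-1)<Q .
\end{equation}
Let $G=\prod_j\Z_{2P_j}$. A line of $G$ has an even and an odd \emph{half}, according to the parity of its varying coordinate. A \emph{box} is a set $\prod_j\{u_j,u_j'\}$ with every $u_j$ even and every $u_j'$ odd.

\emph{The covering problem.} For each clause $c$ and each $\sigma\in\{0,1\}$, the \emph{requirement} $\kappa=(c,\sigma)$ asks that some variable of $c$ take the value $\sigma$. A \emph{link} is a pair $e=(\kappa,v)$ with $v\in c$. We introduce the following symbols, each with a parity.
\begin{itemize}
\item A requirement $\kappa$ has symbols $(\kappa,j)$ for $j\le r$. Their parity is $0$ for $j<r$ and $1-\sigma$ for $j=r$.
\item A variable $v$ has symbols $(v,j)$ for $j<r$, all of parity $1$.
\item A link $e$ has one symbol $(e,r)$, of parity $\sigma$.
\end{itemize}
For a link $e=(\kappa,v)$, the words
\[
\mathbf a_\kappa=((\kappa,1),\dots,(\kappa,r)),\qquad \mathbf b_e=((v,1),\dots,(v,r-1),(e,r))
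\]
have opposite parities in every coordinate. Join them by a path of $r$ steps that replaces the symbols of $\mathbf a_\kappa$ one at a time. Choose the orders so that the at most three links of $\kappa$ start in different directions and no path ends in direction $r$.

Apply Lemma~\ref{lem:hash} to the set of all words on these paths, and map each symbol to $2\nu$ plus its parity. Since $M=O(m^{t+1})$ and $P_j=\Theta(m^{t+s-1})$, we have $M<P_j$, so we may regard the images as points of $G$. Call them the \emph{marked points}. The \emph{marked lines} are the $r$ lines along each path and, for each variable $v$, the line in direction $r$ through its words $\mathbf b_e$.

The line of a variable contains only these marked points, because no path ends in direction $r$. A path line contains only its two consecutive path words. Indeed, the first line of a path is identified by its symbols of $\kappa$ and its direction. The fixed symbols of any later line include either $(e,r)$, or a symbol of $\kappa$ and one of $v$, and so they identify the path. Lemma~\ref{lem:hash} transfers these facts from words to $G$. In particular, the marked lines are distinct.

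A \emph{choice} selects one half of every marked line.

\begin{lemma}\label{lem:cover}
The instance is satisfiable if and only if some choice covers all marked points.
\end{lemma}
\begin{proof}
Read the half chosen on the line of $v$ as the value of $v$. It covers $\mathbf b_e$ exactly when this value is $\sigma$. Each of the $r$ lines of a path covers exactly one of its two marked points, and either can be chosen. If the line of $v$ covers $\mathbf b_e$, the path lines can cover the $r-1$ interior points and $\mathbf a_\kappa$. Otherwise they can cover the interior points and $\mathbf b_e$, but all $r$ of them are needed for this. So a cover exists exactly when every requirement is met.
\end{proof}

The \emph{surplus} of a choice is the function on $G$ that counts the chosen halves through a point and subtracts one at each marked point. It is nonnegative exactly when the choice is a cover. Let $w_0$ be the surplus of the all-even choice, and let $n=\sum_uw_0(u)$. A marked line has at most six marked points, so $n\ge m^2$. Also $\sum_u|w_0(u)|=m^{O(1)}$. A box meets the two halves of any line in equally many points, so all surpluses have the same sum on each box.

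\begin{lemma}\label{lem:box}
If some $w:G\to\Z_{\ge0}$ has the same sum as $w_0$ on every box, then the instance is satisfiable.
\end{lemma}
\begin{proof}
Call the coordinate values $2M$ and $2M+1$ \emph{spare}. No marked point has a spare coordinate. For $u\in G$, let $B(u)$ be the box that pairs each $u_j$ with the spare value of opposite parity.

If $u$ has at least two spare coordinates, so does every point of $B(u)$. Then $w_0$ vanishes on $B(u)$, and nonnegativity gives $w(u)=0$.

Suppose that only the $j$-th coordinate of $u$ is spare. Then $B(u)$ has just two points with fewer than two spare coordinates. They lie on the line through $u$ in direction $j$, one in each half. The values of $w$ at these points therefore sum to $1$ if this line is marked, and to $0$ otherwise.

On each marked line, choose the half containing the one of these two points at which $w=1$. The surplus $w'$ of this choice agrees with $w$ at every point with a spare coordinate. If $u$ has no spare coordinate, it is the only such point of $B(u)$, so equality of box sums gives $w'(u)=w(u)$. Hence $w'=w\ge0$, and Lemma~\ref{lem:cover} applies.
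\end{proof}

\emph{The embedding.} Associate with $u\in G$ the angles $\phi_{j,i}=\pi q_iu_j/P_j$, for $j\le r$ and $i\le t+s$. We define $\iota(u)\in[-3,3]^d$ as follows. Each of the $rs$ high angles contributes its cosine and its sine. List the low angles as $\psi_1,\dots,\psi_{rt}$. They contribute the $rt+1$ coordinates $y_l$ given by
\begin{equation}\label{eq:tube}
\varrho_1=1,\qquad y_l=\varrho_l\sin\psi_l,\qquad \varrho_{l+1}=2+\tfrac13\varrho_l\cos\psi_l\quad(l\le rt),\qquad y_{rt+1}=\varrho_{rt+1}.
\end{equation}
All $\varrho_l$ lie in $[1,3]$, and each $y_l$ is a trigonometric polynomial of degree at most one in each angle. We set $\mu_0=\sum_uw_0(u)\delta_{\iota(u)}$.

The identity $\varrho_le^{\ii\psi_l}=3(\varrho_{l+1}-2)+\ii y_l$, used backwards from $l=rt$, recovers each $e^{\ii\psi_l}$ as a smooth unimodular function of $y$ near the image of \eqref{eq:tube}. After multiplication by a cutoff, these functions are smooth on $\R^{rt+1}$, bounded by one, and independent of $m$. For a high angle, we combine its two coordinates into one complex number. This defines functions $z_{j,i}:\R^d\to\mathbb C$ with $z_{j,i}(\iota(u))=e^{\ii\phi_{j,i}}$.

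\emph{Proof of (a).} Let $D=6am=3sm/8$. By Lemma~\ref{lem:cover}, it suffices to show that the images of the two halves of a line have equal moments up to degree $D$. The surplus of a cover then gives the multiplicities of the required points.

On a line in direction $j$, a polynomial of degree at most $D$ in $\iota(u)$ is a combination of the functions $e^{\pi\ii\xi u_j/P_j}$ with
\begin{equation}\label{eq:freq}
\xi=\sum_{i=1}^{t+s}b_iq_i,\qquad b_i\in\Z,\qquad \max_{i\le t}|b_i|\le D,\qquad \sum_{i=1}^s|b_{t+i}|\le D .
\end{equation}
Such a function has equal sums on the two halves unless $\xi=\gamma P_j$ with $\gamma$ odd. Suppose that this happens. By \eqref{eq:P} and \eqref{eq:freq}, $\gamma=O(1)$. The low places contribute $O(DQ/\ell)=o(mQ)$ to $\xi$. Dividing by $Q$ gives
\[
\sum_{i=1}^sb_{t+i}m^{i-1}=\frac{\gamma m^s}{2}+o(m).
\]
For each $1\le l\le s$, divide this by $m^l$ and reduce modulo one. The terms with $i>l$ become integers, and those with $i<l$ total $O(D/m^2)=o(1)$. Since $\gamma$ and $m$ are odd, $b_{t+l}/m\equiv1/2+o(1)\pmod 1$. Thus $\sum_l|b_{t+l}|\ge(1/2-o(1))sm>D$, contradicting \eqref{eq:freq}.

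\emph{Proof of (b).} Suppose that $x_1,\dots,x_n$ satisfy \eqref{eq:no}. We will construct a function $w$ as in Lemma~\ref{lem:box}. Call a quantity \emph{negligible} if it is $O_A(m^{-A})$ for every fixed $A$, uniformly over instances and points.

Apply \eqref{eq:no} to the $2m$-th power of each coordinate. Since $m^{O(1)}3^{2m}<4^{2m}$, all the points lie in $[-4,4]^d$. Applying it to $(|z_{j,i}|^2-1)^2$ shows that $|z_{j,i}|-1$ is negligible at all the points when $i$ is high.

A monomial in the $z_{j,i}$ and their conjugates is \emph{admissible} if it has degree at most $2m$ in the high variables and at most $2rt\ell$ in the low variables.

\begin{lemma}\label{lem:adm}
For every admissible monomial $f$, the difference $\sum_{l=1}^nf(x_l)-\int f\,d\mu_0$ is negligible.
\end{lemma}
\begin{proof}
Write $f=f_{\rm hi}f_{\rm lo}$. The first factor is a polynomial of degree at most $2m$ with $\|f_{\rm hi}\|_1\le4^m$. It is $O(1)$ at all the $x_l$ and on the support of $\mu_0$.

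For every fixed $J$, the second factor has $C^J$ norm $O_J(\ell^J)$ as a function of $y$. Jackson's theorem \cite{Timan} states that a $C^J$ function on a fixed cube is uniformly approximated by a polynomial of total degree at most $m$, with error $O_J(m^{-J})$ times its $C^J$ norm. Since $\ell/m\le m^{-1/t}$, the best approximation $\tilde f$ to $f_{\rm lo}$ on $[-4,4]^{rt+1}$ has negligible error. It is bounded by $2$ there, so its expansion in Chebyshev polynomials gives $\|\tilde f\|_1=e^{O(m)}$.

Now \eqref{eq:no} applies to $f_{\rm hi}\tilde f$, with error $e^{O(m)}m^{-m}$. Replacing $\tilde f$ by $f_{\rm lo}$ costs a negligible amount, because both measures have total variation $m^{O(1)}$.
\end{proof}

We next round the points to $G$. Fix $j$ and abbreviate $z_i=z_{j,i}$. By \eqref{eq:P}, we can write $2P_j=Q(m^s-1)+\sum_{i\le t}c_iq_i$ with $0\le c_i<\ell$. The functions
\begin{equation}\label{eq:rel}
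|z_i|^2-1\ \ (i\le t+s),\qquad z_{i+1}-z_i^{\,q_{i+1}/q_i}\ \ (i<t+s),\qquad z_{t+s}^{\,m}\prod_{i\le t}z_i^{c_i}-z_{t+1}
\end{equation}
vanish on $\iota(G)$. Their squared moduli are nonnegative, and each is a signed sum of four admissible monomials. By Lemma~\ref{lem:adm}, the functions \eqref{eq:rel} are therefore negligible at every $x_l$. Composing these relations amplifies errors by only $m^{O(1)}$. So $z_i-z_1^{q_i}$ and $z_1^{2P_j}-1$ are negligible at every $x_l$.

Consequently each $x_l$ can be assigned a point $u\in G$ such that all the differences $z_{j,i}(x_l)-z_{j,i}(\iota(u))$ are negligible. Let $w(u)$ be the number of points assigned to $u$. Put $h=w-w_0$ and
\[
\hat h(\xi)=\sum_{u\in G}h(u)\prod_{j=1}^re^{\pi\ii\xi_ju_j/P_j},\qquad \xi\in G .
\]
Define the set of integers
\[
\Xi=\Big\{\sum_{i=1}^{t+s} b_iq_i:\ b_i\in\Z,\quad 0\le b_i<\ell\ \ (i\le t),\quad 0\le b_i\le\frac{m}{rs}\ \ (i>t)\Big\}.
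\]
Each character with $\xi\in\Xi^r$ is the restriction of an admissible monomial to $\iota(G)$. By Lemma~\ref{lem:adm} and the rounding, $\hat h$ is negligible on $\Xi^r$. The set $\Xi$ lies in $[0,P_j)$ and is a disjoint union of at least $(m/(rs))^s$ runs of $Q$ consecutive integers. So it contains at least $\beta P_j$ nonzero elements of each parity, for a constant $\beta\in(0,1)$.

\begin{lemma}\label{lem:galois}
If $\xi_j\ne P_j$ for every $j$, then $\hat h(\xi)=0$.
\end{lemma}
\begin{proof}
Since $h$ is integer-valued, $\hat h(\xi)$ is an algebraic integer in the cyclotomic field of order $2P_1\cdots P_r$. Its images under the Galois group are $\hat h(\gamma\xi)$, where $\gamma$ runs over the units modulo $2P_1\cdots P_r$. Their product is a rational integer, which is nonzero if $\hat h(\xi)\neq0$.

For a uniform unit $\gamma$, the residues $\gamma\xi_j$ are independent by the Chinese remainder theorem. If $\xi_j=0$, then $\gamma\xi_j=0\in\Xi$. Otherwise $\gamma\xi_j$ is uniform on the $P_j-1$ residues that have the parity of $\xi_j$ and differ from $0$ and $P_j$. Thus $\gamma\xi\in\Xi^r$ with probability at least $\beta^r$.

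So a constant fraction of the conjugates are negligible, and all are bounded by $\sum_u|h(u)|=m^{O(1)}$. For large $m$, the geometric mean of their moduli is less than one. The product must then be zero.
\end{proof}

The Fourier transform of the indicator of a box vanishes whenever some $\xi_j=P_j$, because the box pairs an even value with an odd one. By Lemma~\ref{lem:galois} and Parseval's identity, $h$ sums to zero on every box. Lemma~\ref{lem:box} shows that the instance is satisfiable. \qed

\subsection{Proof for Theorem \ref{thm:pmd}}\label{proof:pmd}
Put $s=16a$, $d=k-1$, $r=\lfloor\sqrt{k/s}\rfloor$ and $t=\lfloor(k-2)/r\rfloor-2s$. Since $k\ge25s$, we have $r\ge5$, $t\ge2s$ and $d\ge r(t+2s)+1$. Moreover $r\ge\frac45\sqrt{k/s}$, so
\begin{equation}\label{eq:exp}
t(r-1)\ge k-2-r-2rs-\frac kr\ge k-4\sqrt{sk}=k-16\sqrt{ak}.
\end{equation}
Given an NAE instance, construct $\mu_0$ by Proposition~\ref{prop}. Let $\rho=m^{-A}$ for a large constant integer $A$, and let $\eps=\rho^{4m}$. Note that $n$ does not depend on $A$.

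\emph{Simulating the samples.} Suppose that the instance is satisfiable, and let $x_1,\dots,x_n$ satisfy \eqref{eq:yes}. Let $\mathbf P$ be the PMD with parameters $p_i=\mathbf 1/k+\rho x_i$, which are valid for large $m$. With $b(z)=(1+\sum_lz_l)/k$, its generating polynomial \eqref{eq:pmd} is
\begin{equation}\label{eq:expand}
\prod_{i=1}^n\big(b(z)+\rho\langle x_i,z-\mathbf 1\rangle\big)=\sum_{j=0}^n\rho^jE_j(z)\,b(z)^{n-j}.
\end{equation}
Here $E_j$ is the $j$-th elementary symmetric function of the forms $\langle x_i,z-\mathbf 1\rangle$. The $j$-th term has norm at most $(6dn\rho)^j\le\rho^{5j/6}$ when $A$ is large.

By Newton's identities and \eqref{eq:yes}, the terms with $j\le6am$ are determined by $\mu_0$. Their sum has at most $(n+1)^d$ coefficients, and it can be computed to error $\rho^{5am}$ in $\|\cdot\|_1$ in polynomial time. Replace its negative coefficients by zero and normalize. This gives an explicit rational distribution $\mathbf H$, computed from $\mu_0$ alone, with
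\begin{equation}\label{eq:sim}
\TV(\mathbf H,\mathbf P)=O(\rho^{5am})=O(\eps^{5a/4}).
\end{equation}
The laws of $\poly(n)\eps^{-a}$ samples from $\mathbf H$ and from $\mathbf P$ are thus at distance $o(1)$. When run on $\mathbf H$, the learner returns a PMD within $\eps$ of $\mathbf P$ with probability at least $2/3-o(1)$.

\emph{Reading the output.} Let $p_1',\dots,p_n'$ be the parameters of such a PMD. Evaluate both generating polynomials at $z=\mathbf 1+\tau$, for complex $\tau$ with $\max_l|\tau_l|\le1/(4n)$. They have total degree at most $n$, so their values differ by at most $4\eps$. By \eqref{eq:pmd}, both values are within $e^{1/4}-1<1/2$ of one. Their logarithms therefore differ by at most $8\eps$.

For $|\alpha|\ge1$, the coefficient of $\tau^\alpha$ in $\sum_i\log(1+\langle p_i,\tau\rangle)$ is $\pm\frac{(|\alpha|-1)!}{\alpha!}\sum_ip_i^\alpha$, and the prefactor is at least $1/|\alpha|$. Cauchy's estimate yields
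\[
\Big|\sum_ip_i^\alpha-\sum_i(p_i')^\alpha\Big|\le8\eps|\alpha|(4n)^{|\alpha|}.
\]
Set $x_i'=(p_i'-\mathbf 1/k)/\rho$. Expanding monomials and using \eqref{eq:yes}, we obtain, for $|\alpha|\le3m$ and large $A$,
\begin{equation}\label{eq:read}
\Big|\sum_i(x_i')^\alpha-\int x^\alpha d\mu_0\Big|\le24m\,\eps\Big(\frac{8n}{\rho}\Big)^{3m}=24m\,(512n^3\rho)^m\le\frac{m^{-m}}4 .
\end{equation}

\emph{The decision procedure.} On an arbitrary instance, compute $\mathbf H$ and run the learner within its sample and time bounds. Evaluate the left-hand sides of \eqref{eq:read} to accuracy $m^{-m}/4$. Accept if all computed values are at most $m^{-m}/2$, and reject in every other case. By Proposition~\ref{prop}(b), unsatisfiable instances are never accepted. Satisfiable instances are accepted with probability at least $1/2$, also after cutting off the randomized steps as in Sec.~\ref{proof:siirv}.

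Finally, $L=O(m\log m)$ and $N=\Theta(m^{(t+1)(r-1)})$. By \eqref{eq:exp}, the time \eqref{eq:time} is $2^{o(N)}$, and the reduction has only polynomial overhead. This contradicts rETH. \qed

\section{Conclusion}
We separated proper from improper learning for sums of independent random variables and vectors. For $k$-SIIRVs, proper learning is NP-hard with two summands, and under rETH the dependence of the cover method on $k$ is essentially optimal. For $k$-PMDs, proper learning is not fixed-parameter tractable under rETH, and for learners with near-optimal sample size the exponent $k$ of $\log(1/\eps)$ is asymptotically optimal. The lower bound extends to equal-weight Gaussian mixtures under transport distances. We leave open the complexity for small fixed $k\ge3$, and whether $\eps^{-O(k)}$ samples permit polynomial-time proper learning of $k$-PMDs for every fixed $k$.

\appendices

\section{Reduction from 3-SAT to NAE}\label{app:nae}
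Introduce one global variable $o$. Replace each clause $l_1\vee l_2\vee l_3$ by not-all-equal constraints on $(l_1,l_2,y)$ and $(\neg y,l_3,o)$, where $y$ is new. Some value of $y$ satisfies both exactly when $l_1,l_2,l_3,o$ are not all equal. Negating all variables preserves these constraints, so we may take $o$ to be false. The new instance is therefore equivalent to the formula.

Next replace each variable with $b$ occurrences by a path of $2b$ variables, with a two-element clause on each consecutive pair. Their values must alternate. Use variable $2i-1$ for the $i$-th occurrence if that occurrence is positive, and variable $2i$ if it is negated. The result is an equivalent NAE instance of linear size.

\section{Proof of Lemma \ref{lem:hash}}\label{app:hash}
Let $M=\lceil c_2N^{1/(r-1)}\rceil$, where $c_2$ is large in terms of $r$ and $b$. Choose the values of $\nu$ independently and uniformly. For each $j$ and each pair of words that differ outside coordinate $j$, consider the bad event that their images agree outside $j$. Its probability is at most $1/M$, and it equals $M^{-(r-1)}$ if the words share no symbol.

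Each word shares a symbol with at most $rb$ words. So the bad events involving a given symbol have total probability at most $br(bNM^{-(r-1)}+rb/M)$. Each event involves at most $2r$ symbols. For large $c_2$, the events $E'$ that share a symbol with a given event $E$ thus have total probability at most $1/4$.

With $x(E)=2\Pr(E)$, it follows that $\Pr(E)\le x(E)\prod_{E'}(1-x(E'))$. Under this condition, the algorithm of Moser and Tardos \cite{MT} finds an assignment avoiding all bad events after at most $\sum_Ex(E)/(1-x(E))$ resamplings in expectation. This is polynomial in $N$. \qed

\section{Proof for Theorem \ref{thm:gmm}}\label{app:gmm}
Choose $r,t,\rho,\eps$ as in Sec.~\ref{proof:pmd}, with $k$ replaced by $d$, and apply Proposition~\ref{prop} in $\R^d$. For a satisfiable instance, the target is now $\mathbf P=\frac1n\sum_i\mathcal N(\rho x_i,\mathbf I_d)$. It suffices to establish the analogues of \eqref{eq:sim} and \eqref{eq:read}.

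Let $\varphi$ be the standard Gaussian density, and let $g=\frac1n\int\varphi(\cdot-\rho x)\,d\mu_0(x)$. The $j$-th derivative of $\varphi$ along a unit vector has $L^1$ norm at most $\sqrt{j!}$. By Taylor's formula and \eqref{eq:yes}, the $L^1$ distance between $g$ and the density of $\mathbf P$ is at most $m^{O(1)}(3\sqrt d\rho)^{6am}\le\rho^{5am}$. The normalized positive part of $g$ thus satisfies \eqref{eq:sim}. We sample it by rejection from the normalized mixture defined by $|\mu_0|$. Since $\int g=1$, the acceptance probability is $m^{-O(1)}$. A learner with time $T$ reads at most $T$ bits, and working to $\poly(T,m)$ bits changes the law of what it reads by $o(1)$.

Now suppose that the returned means $y_1,\dots,y_n$ give $\SW_1\le\eps$. Testing the projections against the absolute value gives $\frac1n\sum_i\E_\theta|\langle\theta,y_i\rangle|\le2$, so every $\|y_i\|$ is $O(n)$. Let $\mathrm{He}_j$ be the Hermite polynomial with $\E\,\mathrm{He}_j(y+Z)=y^j$ for $Z\sim\mathcal N(0,1)$. Let $F_\theta$ and $\tilde F_\theta$ refer to the target and the output. For $1\le j\le3m$, integration by parts gives
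\begin{equation}\label{eq:herm}
R_j(\theta):=\sum_i\big(\langle\theta,y_i\rangle^j-\langle\theta,\rho x_i\rangle^j\big)=n\int_\R\mathrm{He}_j'(x)\big(F_\theta(x)-\tilde F_\theta(x)\big)\,dx .
\end{equation}
On $|x|\le n^2$, we have $|\mathrm{He}_j'|\le n^{O(m)}$. By Gaussian tail bounds and $n\ge m^2$, the rest of the integral is at most $e^{-n^2}\le\eps$. So \eqref{eq:sw} yields $\E_\theta|R_j(\theta)|\le n^{O(m)}\eps$, with constants independent of $A$. The same bound holds if instead $\TV\le\eps$. In that case $\|y_i\|\le n$, since a more distant component would give $\TV\ge1/(2n)$, and $|F_\theta-\tilde F_\theta|\le\eps$ everywhere.

The polynomial $R_j$ is homogeneous, so its $L^1$ norm on $[-1,1]^d$ is at most $e^{O(m)}\E_\theta|R_j(\theta)|$. Expanding it in products of Legendre polynomials bounds its coefficients by $n^{O(m)}\eps$. These coefficients are the differences of the moments of degree $j$, multiplied by multinomial coefficients. Hence the points $x_i'=y_i/\rho$ satisfy, for $|\alpha|\le3m$ and large $A$,
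\[
\Big|\sum_i(x_i')^\alpha-\int x^\alpha d\mu_0\Big|\le n^{O(m)}\eps\rho^{-3m}=n^{O(m)}\rho^m\le\frac{m^{-m}}4 .
\]
The decision procedure of Sec.~\ref{proof:pmd} now contradicts rETH. \qed

\end{document}
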